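# Tight Worst-Case Overlap Bounds for Federated Linear Non-Gaussian Causal Structure Learning with Client-Specific Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In hybrid federated causal discovery, each client records some of the $d$ variables on its own population. For linear non-Gaussian acyclic models without latent confounders, Chen et al. learn the causal structure when every pair of variables is recorded together somewhere. Their model gives all clients the same noise distributions. We determine how far this guarantee extends when the causal strengths are shared but up to $h$ noise terms, not known in advance, vary across clients.

Let $t=\min\{h+2,\lfloor d/2\rfloor+1\}$. If every set of $t$ variables is held by some client, then every such model is identifiable. Conversely, a federation that identifies every such model must hold at least half of these sets. Hence, if each client holds at most a fixed fraction $\lambda<1$ of the variables, the number of clients must be exponential in $t$. For unrestricted noise variation, we characterize the identifying federations exactly, through two-colorability of the sets of missing variables. If identification is required only for almost all causal strengths, triples suffice, while pairs do not once $d\ge4$. The positive results concern identification from population distributions.

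## Introduction

Federated causal discovery seeks one causal graph from data that remain with their owners. These owners usually differ in two ways: they measure different variables, and they serve different populations. In the linear non-Gaussian acyclic model (LiNGAM), each difference is manageable alone. A client that holds all variables identifies the model whatever its non-Gaussian noise distributions are (Shimizu et al. 2006). If the noise distributions are shared, the FedISHC method of Chen et al. (2025) assembles the model from third-order cumulants. Its only condition on the overlap is that each pair of variables occurs at some client.

FedISHC removes the influence of an ancestor at one client by using noise cumulants measured at other clients. This step needs the noise to be shared. It is natural to ask whether a better method could drop that requirement and keep the pairwise condition.

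The closest earlier work is CD-MiNi (Huang et al. 2020). It applies overcomplete independent component analysis (ICA) to overlapping data sets, allows distribution shifts, and proves identifiability under sufficient conditions on the model. FedCDH (Li et al. 2024) treats heterogeneous clients with identical variables. Wang et al. (2025) and Hahn et al. (2026) treat non-identical variable sets through conditional independence, which generally leaves an equivalence class. Suzuki et al. (2026) treat nonlinear additive models. Hyttinen, Eberhardt, and Hoyer (2012) give conditions that are sufficient and worst-case necessary, but for experimental data. A recent survey lists arbitrary overlaps among the open problems of the area (Guo et al. 2026). To our knowledge, the overlap needed by LiNGAM under noise shifts has not been determined.

We show that no method can keep the pairwise condition. A client sees in which directions the noise terms push its variables, but it cannot tell which noise term is responsible for a direction. An unobserved noise term whose distribution varies can therefore conceal another one. Each additional varying term raises the required overlap by exactly one variable, until clients must hold a majority of all variables.

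We make three contributions.

1. We determine the worst-case overlap for every $d\ge3$ and every number of varying noise terms (Theorem 2). This fixes the required number of clients up to a factor $O(t\log d)$ (Corollary 5).
2. For arbitrary noise shifts, we characterize the federations that identify every model (Theorem 3).
3. We also characterize those that identify almost every model (Theorem 4).

| Noise across clients | Strengths to be identified | Overlap needed | Clients, if $d=50$ and each holds 40 variables |
|---|---|---|---|
| shared, as in Chen et al. | all | $2$ | 3 suffice |
| at most $h$ terms vary | all | $\min\{h+2,\lfloor d/2\rfloor+1\}$ | see Corollary 5 |
| arbitrary | all | $\lfloor d/2\rfloor+1$ | at least 2,619 |
| arbitrary | almost all | $3$ (for $d\ge4$) | 4 suffice |

Table 1: The least $t$ such that holding every set of $t$ variables guarantees identification.

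## Preliminary

### LiNGAM with Client-Specific Noise

Let $V=\{1,\dots,d\}$ with $d\ge3$. The population of client $k$ follows

$$\mathbf X^k=\mathbf B\mathbf X^k+\mathbf E^k,\qquad\text{that is,}\qquad \mathbf X^k=\mathbf A\mathbf E^k,\quad \mathbf A=(\mathbf I-\mathbf B)^{-1}.\tag{1}$$

The strength matrix $\mathbf B$ is supported on a directed acyclic graph (DAG). We write $a_j$ for column $j$ of $\mathbf A$. Then $a_{jj}=1$. If $a_{ij}\neq0$ and $i\ne j$, then $j$ precedes $i$ in every causal order, so $a_{ji}=0$.

### Cumulant Generating Functions

For a random variable $e$, let $\psi_e(z)=\log\mathbb E\exp(\mathrm ize)$. This function is continuous near $0$ and additive over independent summands. It exists without moment assumptions. We use two classical theorems (see Kagan, Linnik, and Rao 1973), in which constants count as Gaussian.

- **Marcinkiewicz.** If $\psi_e$ is a polynomial near $0$, then $e$ is Gaussian.
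- **Cramér.** If a sum of independent variables is Gaussian, then so is each summand.

### Problem Definition and Assumption

A *federation* is a list of sets $T_1,\dots,T_K\subseteq V$. Client $k$ observes the coordinates of $\mathbf X^k$ in $T_k$. A set is *covered* if it lies in some $T_k$. The overlap assumption of Chen et al. is that every pair is covered.

**Assumption 1** *The matrix $\mathbf B$ is the same at all clients. For each $k$, the coordinates of $\mathbf E^k$ are independent and non-Gaussian.*

All models below satisfy Assumption 1. Noise term $j$ *shifts* if the distribution of $e_j^k$ depends on $k$. Bounding the number of such terms is a form of the sparse mechanism shift hypothesis (Schölkopf et al. 2021).

**Definition 1** *Two models are indistinguishable if they give every client the same observed distribution. A federation is $h$-identifying if any two indistinguishable models, each with at most $h$ shifting noise terms, have the same $\mathbf B$.*

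Definition 1 grants the server the full distribution at each client. Our lower bounds therefore hold for cumulants of every order and for unlimited communication.

## Overlap Criteria for Federated Identification

### Two Indistinguishable Models

We begin with an example. Fix distinct $s,y\in V$ and disjoint sets $R,R'\subseteq V\setminus\{s,y\}$. Suppose that neither $\{s,y\}\cup R$ nor $\{s,y\}\cup R'$ is covered. Let $x_r=e_r$ for $r\notin\{s,y\}$, and let

$$x_s=\tfrac12\sum_{r\in R\cup R'}x_r+e_s .$$

The two models differ in the equation for $x_y$:

$$\mathbf B^+:\ x_y=\tfrac12x_s-\tfrac12\sum_{r\in R'}x_r+e_y,\qquad\quad \mathbf B^-:\ x_y=-\tfrac12x_s+\tfrac12\sum_{r\in R}x_r+e_y .$$

The valid instruments for the effect of $x_s$ on $x_y$ are $R$ in the first model and $R'$ in the second. This competition is familiar from estimation with invalid instruments (Kang et al. 2016). Here there is no latent confounder, so a client holding all variables would resolve it.

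Put $P=\sum_{r\in R}e_r$, $N=\sum_{r\in R'}e_r$ and $\xi=2e_s$. Under $\mathbf B^\pm$,

$$x_s=\tfrac12(P+N+\xi),\qquad x_y=\tfrac14(P-N\pm\xi)+e_y .\tag{2}$$

Let $\xi$ have a centered Laplace distribution. Fix $0<c<1$ and let $W=\sum_{n\ge0}c^n\xi_n$, where the $\xi_n$ are independent copies of $\xi$. This is the stationary distribution of a first-order autoregression. It is non-Gaussian, has a density and all moments, and satisfies

$$cW+\xi\overset{d}{=}W\qquad\text{for independent }W\text{ and }\xi.\tag{3}$$

By default, every noise term other than $e_s$ is distributed as $W$. There are three kinds of client.

- *The client misses $y$.* It keeps the default noise, and its variables have the same expressions in both models.
- *The client holds $y$ but misses $s$.* It keeps the default noise. The two distributions agree by (2), since $\xi$ is symmetric.
- *The client holds $s$ and $y$.* It then misses some $r\in R$ and some $r'\in R'$. Under $\mathbf B^+$, multiply $e_r$ by $c$. The observed variables depend on $e_r$ and $\xi$ only through $e_r+\xi$. By (3), their distribution is the default one with $\xi$ deleted from (2). Under $\mathbf B^-$, multiply $e_{r'}$ by $c$, which gives that same distribution.

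This proves the following lemma.

**Lemma 1** *If neither $\{s,y\}\cup R$ nor $\{s,y\}\cup R'$ is covered, then there are indistinguishable models with matrices $\mathbf B^+$ and $\mathbf B^-$. Only terms in $R$ shift in the first, and only terms in $R'$ shift in the second.*

All strengths in the example are $\pm\frac12$, no total effect cancels, and the effect of $x_s$ on $x_y$ has opposite signs in the two models. Each client rescales at most one noise term. The factor $c$ may be arbitrarily close to $1$, in which case $\operatorname{Var}\xi/\operatorname{Var}W=1-c^2$ is small.

A variant shows that the data cannot certify the absence of shifts. Let $\xi$ be a centered exponential variable, so that all noise terms are skewed. Change the default distribution on $R$ to that of $cW$, and let the model with $\mathbf B^+$ use the defaults at every client. In the model with $\mathbf B^-$, a client of the second kind negates $e_s$, and a client of the third kind uses $e_r\overset d=W$ and $e_{r'}\overset d=cW$. By (2) and (3), the two models are again indistinguishable, although the first has no shift at all.

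### Identification with a Bounded Number of Shifts

With $|R|=|R'|=h$, Lemma 1 defeats every federation whose clients hold at most $h+1$ variables, provided $d\ge2h+2$. No example does better.

**Theorem 2** *Let $0\le h\le d$ and $t=\min\{h+2,\lfloor d/2\rfloor+1\}$.*

1. *If every set of $t$ variables is covered, then the federation is $h$-identifying.*
2. *If the federation is $h$-identifying, then the fraction of sets of $t$ variables that are not covered is at most $(t-2)/(d-2)$, which is at most $1/2$.*

For $h=0$, Theorem 2 returns the pairwise condition of Chen et al. For $d\ge4$, a single shifting term already makes that condition insufficient. The proofs of this theorem and the next two are in the Appendix.

### Identification with Arbitrary Shifts

When all noise terms may shift, Lemma 1 is the only obstruction, for federations of any shape. A family of sets is *two-colorable* if the ground set can be colored with two colors so that each member contains both. This is also called Property B (Erdős 1963). The empty family is two-colorable, and a family containing the empty set is not.

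**Theorem 3** *The following are equivalent.*

1. *The federation is $d$-identifying.*
2. *For all distinct $s,y$ and all $R\subseteq V\setminus\{s,y\}$, at least one of $\{s,y\}\cup R$ and $V\setminus R$ is covered.*
3. *For all distinct $s,y$, the family $\{V\setminus T_k:\ s,y\in T_k\}$ is not two-colorable.*

The pairwise condition only asks that each family in statement 3 be nonempty. To see the difference, suppose that every client misses exactly two variables, and regard the missing pairs as the edges of a graph. The federation is $d$-identifying exactly when this graph stays non-bipartite after any two vertices are deleted.

### Identification with Generic Causal Strengths

When both $R$ and $R'$ have several elements, Lemma 1 relies on equalities among the strengths. We therefore also consider a weaker goal. Call a federation *generically identifying* if the following holds for every DAG and Lebesgue-almost every $\mathbf B$ supported on it: no model with matrix $\mathbf B$ is indistinguishable from a model with a different matrix. The noise may shift arbitrarily in both models, and the competing matrix need not be generic.

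**Theorem 4** *A federation is generically identifying if and only if, for all distinct $s,y,w$, at least one of $\{s,y,w\}$ and $V\setminus\{w\}$ is covered. If this condition fails, there is a DAG on which almost every $\mathbf B$ is unidentified, even when the true noise is the same centered exponential noise at every client.*

Covering all triples is thus sufficient. It is also necessary when every client misses at least two variables.

## Cost Analysis

### Number of Clients

**Corollary 5** *Let $t$ be as in Theorem 2, and let each client hold at most $\kappa<d$ variables. If $\kappa<t$, no federation is $h$-identifying. Otherwise, the least number $K^*$ of clients in an $h$-identifying federation satisfies*

$$\frac\rho2\le K^*\le1+\rho\ln\binom dt,\qquad\text{where}\quad \rho=\binom dt\Big/\binom\kappa t\ \ge\ (d/\kappa)^t .$$

*Proof.* A client covers at most $\binom\kappa t$ sets of size $t$. Theorem 2(2) then gives the first claim and the lower bound. For the upper bound, choose $K$ sets of size $\kappa$ independently and uniformly. The expected number of uncovered $t$-sets is at most $\binom dt\exp(-K/\rho)$, which is below $1$ when $K>\rho\ln\binom dt$. Apply Theorem 2(1). ∎

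Take $h=d$ and $\kappa=\lfloor\lambda d\rfloor$ with fixed $\lambda$. For $\lambda\le\frac12$, no number of clients suffices. For $\frac12<\lambda<1$, Stirling's formula gives

$$\log_2K^*=\Big(1-\lambda H\big(\tfrac1{2\lambda}\big)\Big)d+O(\log d),$$

where $H$ is the binary entropy.

The experiments of Chen et al. include the ratio $\lambda=0.8$ and dimensions up to $d=50$. At these two values, $\rho=\binom{50}{10}/\binom{24}{10}\approx5237.6$, so $K^*\ge2619$. In contrast, three clients with disjoint missing sets cover all pairs, and four cover all triples.

### Sample Size

Excluding a null set of strengths, as in Theorem 4, does not restore a uniform finite-sample guarantee.

**Corollary 6** *Suppose that $t\ge3$ and that more than half of the $t$-sets are uncovered. Exclude any null set of strength matrices on each DAG. Consider the remaining models with at most $h$ shifting terms and nonzero strengths of modulus in $[0.2,0.8]$. For any finite numbers of independent samples at the clients, every estimator of the DAG has worst-case error probability at least $1/2$.*

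*Proof.* The proof of Theorem 2(2) shows that Lemma 1 applies with $|R|=|R'|=t-2\ge1$. The two models have different DAGs. Keep their noise, and approximate $\mathbf B^\pm$ by non-excluded matrices on the same DAGs. If $g_k$ is the density of $\mathbf E^k$, then $\mathbf X^k$ has density $g_k((\mathbf I-\mathbf B)x)$, which is continuous in $\mathbf B$ in the $L^1$ norm. The total variation distance between the two distributions of the whole sample therefore tends to $0$. Hence the sum of the two error probabilities is at least $1-o(1)$. ∎

## Conclusion

Pairwise overlap suffices for federated LiNGAM because the clients share their noise distributions. When $h$ noise terms may shift, the worst-case overlap is exactly $\min\{h+2,\lfloor d/2\rfloor+1\}$. Under arbitrary shifts, we characterized both the federations that identify all models and those that identify almost all models. Two questions remain open: an exact criterion for arbitrary federations at intermediate $h$, and practical estimators that attain these thresholds.

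## Appendix

### A. What One Client Reveals

The tools in this section are classical. Lemma 7 and its use here are the finite-difference argument behind overcomplete ICA (Kagan, Linnik, and Rao 1973; Eriksson and Koivunen 2004). Lemma 9 is the normalization step of LiNGAM (Shimizu et al. 2006). Throughout, "polynomial" means equal to a polynomial near the origin.

**Lemma 7** *Let $\theta_1,\dots,\theta_n$ be nonzero, pairwise non-proportional vectors, and let $g_1,\dots,g_n$ be continuous near $0$. If $\sum_ig_i(\theta_i\cdot z)$ is polynomial in $z$, then every $g_i$ is polynomial.*

*Proof.* It suffices to treat $g_1$. Let the sum have degree at most $D$. Choose $z_1$ with $\theta_1\cdot z_1=1$. For $i\ge2$, choose $z_i$ with $\theta_1\cdot z_i=1$ and $\theta_i\cdot z_i=0$.

Take one finite difference with step $\varepsilon z_i$ for each $i\ge2$, and $D+1$ differences with step $\varepsilon z_1$. This gives $\Delta_\varepsilon^{n+D}g_1=0$ on a fixed neighborhood of $0$, for all small $\varepsilon$. Every sufficiently narrow mollification of $g_1$ therefore has vanishing derivative of order $n+D$ on a fixed smaller interval. There, $g_1$ is a uniform limit of polynomials of bounded degree, and so it is a polynomial. ∎

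Fix two indistinguishable models with mixing matrices $\mathbf A,\mathbf A'$. Two vectors are *parallel on $T$* if their restrictions to $T$ are nonzero and proportional. Let $\mathcal L$ contain one representative of each line spanned by a column of $\mathbf A$ or $\mathbf A'$. A *class on $T$* is an equivalence class, under this relation, of the members of $\mathcal L$ that are nonzero on $T$. A member of $\mathcal L$ is *private* if it represents a column of only one matrix.

For $p\in\mathcal L$ with $a_j=cp$ and $a'_{j'}=c'p$, define

$$f_p^k(z)=\psi_{e_j^k}(cz)-\psi_{e'^k_{j'}}(c'z).$$

If $p$ is private, the absent term is omitted. Call a family $(f_p)_{p\in C}$ *balanced on $T$* if $\sum_{p\in C}f_p(p\cdot z)$ is polynomial on the vectors $z$ supported in $T$. Balance passes to subsets of $T$. Indistinguishability implies that $(f_p^k)_{p\in\mathcal L}$ is balanced on $T_k$.

Call $T$ a *witness* if some column of one matrix is nonzero on $T$ and is parallel on $T$ to no column of the other matrix.

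**Lemma 8** *(a) If a family is balanced on $T$ and $Z\subseteq T$, then its restriction to any class on $Z$ is balanced on $T$. (b) No witness is covered.*

*Proof.* (a) Vectors that vanish on $T$ contribute constants. Each class on $T$ contributes a single function $g(\theta\cdot z)$, which is polynomial by Lemma 7. A class on $Z$ is a union of classes on $T$.

(b) A witness $T$ has a class that represents columns of only one matrix. Suppose $T\subseteq T_k$. By (a), the contribution of this class at client $k$ is polynomial. Up to sign, that contribution is the function $\psi$ of a nonempty sum of independent non-Gaussian variables. This contradicts the theorems of Marcinkiewicz and Cramér. ∎

**Lemma 9** *Let $\mathbf A,\mathbf A'$ have unit diagonal, and let each be lower triangular in some order of the indices. If every column of $\mathbf A$ is proportional to a column of $\mathbf A'$, then $\mathbf A=\mathbf A'$.*

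*Proof.* The columns of $\mathbf A$ are independent, so $a_j$ is proportional to $a'_{\pi(j)}$ for a permutation $\pi$. Then $a'_{j,\pi(j)}\ne0$, so $\pi(j)$ is never later than $j$ in the order of $\mathbf A'$. Hence $\pi$ is the identity, and the unit diagonals fix the scales. ∎

### B. Proof of Theorem 3

The main step is that any two distinct models have two witnesses that share only two variables.

**Lemma 10** *If $\mathbf A\ne\mathbf A'$, there are distinct $s,y$ and a set $R\subseteq V\setminus\{s,y\}$ such that both $\{s,y\}\cup R$ and $V\setminus R$ are witnesses.*

*Proof.* Let $s$ be the first index, in a causal order of $\mathbf B$, with $a_s\ne a'_s$. Choose $y$ with $a_{ys}\ne a'_{ys}$. Then $y\ne s$. Put

$$\beta=a'_{ys},\qquad R=\{r:\ a_{sr}\ne0,\ \ a_{yr}=\beta a_{sr}\}.\tag{4}$$

Thus $R$ indexes the columns of $\mathbf A$ that are parallel to $a'_s$ on $\{s,y\}$. By the choice of $y$, we have $s\notin R$. Every $r\in R$ therefore precedes $s$, so $a'_r=a_r$ and in particular $a'_{sr}\ne0$. Acyclicity of the second model now gives

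$$a'_r=a_r\quad\text{and}\quad a'_{rs}=0\qquad\text{for all }r\in R.\tag{5}$$

Also $y\notin R$. Otherwise (5) would give $\beta=0$, and (4) would give $a_{yy}=0$.

Let $T=\{s,y\}\cup R$. A column $a_r$ that is parallel to $a'_s$ on $T$ must have $r\in R$. But then $a_{rr}=1$ while $a'_{rs}=0$. So $T$ is a witness.

Now let $T=V\setminus R$. The principal submatrices of $\mathbf A$ and $\mathbf A'$ on $T$ differ at $(y,s)$. By Lemma 9 applied to them, there is $j\in T$ such that $a_j$ is parallel on $T$ to no $a'_l$ with $l\in T$. Suppose that $a_j$ were parallel on $T$ to $a'_r=a_r$ with $r\in R$. Since $s,y\in T$, (4) would give $j\in R$, which is false. As $a_{jj}=1$, the set $T$ is a witness. ∎

Statement 2 of Theorem 3 implies statement 1 by Lemmas 10 and 8(b). Statement 1 implies statement 2 by Lemma 1 with $R'=V\setminus(\{s,y\}\cup R)$.

Finally, view $(R,R')$ as a two-coloring of $V\setminus\{s,y\}$. Neither $\{s,y\}\cup R$ nor $\{s,y\}\cup R'=V\setminus R$ is covered exactly when every client holding $s$ and $y$ misses a variable of each color. So statements 2 and 3 are equivalent. ∎

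### C. Proof of Theorem 2

**Part 2.** Put $m=t-2$. Then $m\le h$ and $2m\le d-2$. Fix $s\ne y$, and let $\mathcal U$ be the family of $m$-sets $R\subseteq V\setminus\{s,y\}$ for which $\{s,y\}\cup R$ is uncovered.

If $m=0$, Lemma 1 with $R=R'=\emptyset$ shows that $\mathcal U$ is empty. If $m\ge1$, Lemma 1 shows that any two members of $\mathcal U$ intersect. The theorem of Erdős, Ko, and Rado (1961) states that, for $n\ge2m$, an intersecting family contains at most a fraction $m/n$ of the $m$-subsets of an $n$-set. Apply it with $n=d-2$. A uniform pair together with a uniform $R$ forms a uniform $t$-set, so averaging over pairs proves the claim.

**Part 1.** If $t=\lfloor d/2\rfloor+1$, apply Theorem 3. The two sets in its statement 2 have sizes summing to $d+2$, so the smaller one is covered.

From now on, assume that every set of size at most $h+2$ is covered. Suppose that two indistinguishable models, each with at most $h$ shifts, have $\mathbf A\neq\mathbf A'$. By Lemma 9, there is a vector $u$ private to $\mathbf A$ and a vector $v$ private to $\mathbf A'$.

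We first show that the noise of a single client cannot balance every pair. The argument follows the source-first principle of Shimizu et al. (2011) and Chen et al. (2025).

**Lemma 11** *Let $C\subseteq\mathcal L$ contain a private vector, and let $k$ be any client. Then $(f^k_p)_{p\in C}$ fails to be balanced on some pair of variables in $V$.*

*Proof.* Suppose that the family is balanced on all pairs, and drop $k$ from the notation. By symmetry, assume that $C$ contains a vector private to $\mathbf A$. Its function is not polynomial. So there is a first $j$, in a causal order of $\mathbf B$, such that the representative $p$ of $a_j$ lies in $C$ and $f_p$ is not polynomial. Let

$$Q=\{q\in C\setminus\{p\}:\ q_j\ne0,\ f_q\text{ is not polynomial}\}.$$

A column $a_i$ with $i\ne j$ and $a_{ji}\ne0$ has $i$ before $j$. By the choice of $j$, every member of $Q$ is therefore private to $\mathbf A'$.

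If $Q$ is empty, balance on $\{j\}$ makes $f_p$ polynomial, a contradiction. Otherwise take $q\in Q$, and choose $l$ so that $p$ and $q$ are not parallel on $\{j,l\}$. By Lemma 8(a), the members of $C$ parallel to $q$ on $\{j,l\}$ form a balanced family. Those with non-polynomial functions all lie in $Q$, and they include $q$. So a nonempty sum of independent non-Gaussian variables has polynomial $\psi$, a contradiction. ∎

Call $p\in\mathcal L$ *unstable* if it represents the column of a shifting noise term in either model. There are at most $2h$ unstable vectors. For all other $p$, the function $f^k_p$ does not depend on $k$. We will contradict Lemma 11 by carrying the unstable functions from one client to another.

*The case $h\ge2$.* Choose a pair $Z$ on which $u$ and $v$ are linearly independent. Their classes on $Z$ are disjoint, so one of them contains at most $h$ unstable vectors. Call this class $C$. Let $U\subseteq C$ be its unstable part and put $m=|U|\le h$. Choose the representatives in $C$ so that they are equal on $Z$. For $S\supseteq Z$, two of them are then parallel on $S$ exactly when they are equal on $S$.

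Say that $S\supseteq Z$ *separates* if the members of $U$ are distinct on $S$. We claim:

$$\text{if }T_k\cap T_{k'}\text{ contains a separating set, then }f_p^k-f_p^{k'}\text{ is polynomial for all }p\in C.\tag{6}$$

Indeed, both families restricted to $C$ are balanced on that set, by Lemma 8(a). Their difference vanishes outside $U$, and Lemma 7 applies to the rest.

While two members of $U$ agree on the current set, adding a coordinate where they differ increases the number of distinct restrictions. This is the counting argument of Bondy (1972). Starting from $Z$, it gives a separating set $S_0$ with

$$|S_0|\le2+\max\{m-1,0\}\le h+1.$$

Let client $k_0$ cover $S_0$, and put $f=(f^{k_0}_p)_{p\in C}$. We show that $f$ is balanced on an arbitrary pair $\{j,l\}$.

- *One of the two coordinates, say $j$, is not constant on $U$.* Then $U$ has at least two distinct restrictions to $Z\cup\{j\}$. Adding at most $m-2$ coordinates of $S_0$ gives a separating set $S_1$ with $j\in S_1\subseteq S_0\cup\{j\}$ and $|S_1|\le h+1$. Let $k_1$ cover $S_0\cup\{j\}$, and let $k_2$ cover $S_1\cup\{l\}$. Both sets have size at most $h+2$. Apply (6) to $k_0,k_1$ through $S_0$, and to $k_1,k_2$ through $S_1$. It follows that $f$ and $(f_p^{k_2})_{p\in C}$ differ by polynomials. The latter family is balanced on $S_1\cup\{l\}$ by Lemma 8(a). Hence $f$ is balanced on $\{j,l\}$.

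- *Both coordinates are constant on $U$.* This includes the case $m\le1$. The set $S=Z\cup\{j,l\}$ has size at most $4\le h+2$, so some client $k_1$ covers it. All members of $U$ agree on $S$. For $z$ supported in $S$, we can therefore write
$$\sum_{p\in C}\big(f_p^{k_0}-f_p^{k_1}\big)(p\cdot z)=g(\theta\cdot z),$$
with $\theta$ nonzero on $Z$. Both families are balanced on $Z$, so $g$ is polynomial. The family of $k_1$ is balanced on $S$ by Lemma 8(a), and hence so is $f$.

Since $C$ contains $u$ or $v$, this contradicts Lemma 11.

*The case $h\le1$.* Take $C=\mathcal L$. Let $\mathbf M$ be the matrix whose columns are the unstable vectors. There are at most two, and they span distinct lines, so $\mathbf M$ has full column rank. Now call $S$ separating if it indexes a basis of the row space of $\mathbf M$. Claim (6) again follows from Lemma 7. Fix a separating $S_0$ and a client $k_0$ covering it, and consider a pair $\{j,l\}$.

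- *Rows $j$ and $l$ of $\mathbf M$ both vanish.* This is the only possibility when $h=0$. The unstable vectors contribute nothing on $\{j,l\}$. So the family of $k_0$ is balanced there, because the family of a client covering $\{j,l\}$ is.

- *One of the rows, say row $j$, is nonzero.* Then $h=1$. Basis exchange gives a separating set $S_1$ with $j\in S_1\subseteq S_0\cup\{j\}$. The sets $S_0\cup\{j\}$ and $S_1\cup\{l\}$ have size at most $3$, so they are covered. Two applications of (6), as before, show that the family of $k_0$ is balanced on $\{j,l\}$.

This again contradicts Lemma 11. ∎

### D. Proof of Theorem 4

**Sufficiency.** Fix a DAG. Each minor of $\mathbf A$ is a polynomial in the edge strengths. It is not identically zero exactly when there are vertex-disjoint directed paths joining its column indices to its row indices. This is the standard consequence of the Lindström–Gessel–Viennot lemma (see Sullivant, Talaska, and Draisma 2010). Take $\mathbf B$ outside the zero sets of all minors that are not identically zero. This excludes a null set.

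Suppose that a model with matrix $\mathbf B$ is indistinguishable from one with $\mathbf B'\ne\mathbf B$. Take $s,y,\beta,R$ from the proof of Lemma 10. The hypothesis implies that every pair is covered, so $\{s,y\}$ is not a witness and $R\ne\emptyset$.

By (4), the submatrix of $\mathbf A$ with rows $\{s,y\}$ and columns $R$ has rank one. Hence there are no two vertex-disjoint paths from $R$ to $\{s,y\}$. By Menger's theorem, a single vertex $w$ lies on all directed paths from $R$ to $\{s,y\}$. Splitting these paths at $w$ gives

$$a_{sr}=a_{sw}a_{wr},\qquad a_{yr}=a_{yw}a_{wr}\qquad\text{for all }r\in R.$$

Since $a_{sr}\neq0$, we get $a_{wr}\ne0$ for all $r\in R$, together with $a_{sw}\ne0$ and $a_{yw}=\beta a_{sw}$. Thus $w\in R$, and (5) gives $a'_{ws}=0$.

Only a column indexed by $R$ could be parallel to $a'_s$ on $\{s,y,w\}$, and coordinate $w$ rules out each of them. So $\{s,y,w\}$ is a witness. Moreover, $V\setminus\{w\}$ contains the witness $V\setminus R$. By Lemma 8(b), neither $\{s,y,w\}$ nor $V\setminus\{w\}$ is covered, contrary to the hypothesis.

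**Necessity.** Suppose that neither $\{s,y,w\}$ nor $V\setminus\{w\}$ is covered, and put $R=V\setminus\{s,y,w\}$. Let $x_r=e_r$ for $r\in R\cup\{w\}$, and let

$$x_s=\sum_{r\in R}b_rx_r+b_wx_w+e_s,\qquad x_y=\alpha x_s+\gamma x_w+e_y,$$

with the same centered exponential noise at all clients. Assume that all these strengths and $\beta=\alpha+\gamma/b_w$ are nonzero, which holds almost everywhere. The competing model replaces the last equation by

$$x_y=\beta x_s-\frac{\gamma}{b_w}\sum_{r\in R}b_rx_r+e_y .$$

Its matrix is different because $\beta\ne\alpha$. With $P=\sum_{r\in R}b_re_r$, both models have $x_s=P+b_we_w+e_s$, while $x_y-e_y$ equals

$$\alpha(P+e_s)+\beta b_we_w\quad\text{in the first},\qquad \alpha P+\beta(b_we_w+e_s)\quad\text{in the second}.$$

We choose the competing noise $\mathbf E'$ client by client. Terms not mentioned keep their original distributions.

- If the client misses $y$, change nothing.
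- If it holds $y$ but misses $s$, take $e'_s\overset d=(\alpha/\beta)e_s$.
- If it holds both, then it misses $w$ and some $r\in R$. Take $e'_r\overset d=e_r+e_s/b_r$. Write $e_w\overset d=G_1+G_2$, where $G_1,G_2$ are independent centered Gamma variables of shape $\frac12$. Take $e'_w\overset d=G_1$ and $e'_s\overset d=b_wG_2$.

All these distributions are non-Gaussian. In the last case, $b_re'_r\overset d=b_re_r+e_s$ and $b_we'_w+e'_s\overset d=b_we_w$, and the modified terms enter the observed variables only through these independent quantities. So in each case the client has the same distribution under both models. ∎
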